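\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,url}
\usepackage[boxed,lined]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\poly}{\mathrm{poly}}

\title{Sparse Polynomial Learning without Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a real polynomial on the $n$-dimensional Boolean cube with at most $s$ terms, observed at uniformly random points with additive noise at most $\epsilon$. Kocaoglu, Shanmugam, Dimakis and Klivans learn $f$ in time $\poly(n,2^s)$ if its coefficients are positive or its parities are linearly independent, provided that every coefficient exceeds $4\epsilon$. We determine the cost of dropping this proviso. For every integer $k\ge1$, we give an algorithm that uses $O(2^sn^k)$ samples, runs in time polynomial in that number, and has $L_2$ error at most $\epsilon\sqrt{s}/k+13\epsilon$. If low-noise learning parity with noise (LPN) is hard, no polynomial-time algorithm with $n^{k+1-\delta}$ samples has error $(1-\delta)\epsilon\sqrt{s}/k$. The optimal error is therefore a step function of the sample exponent, up to an additive $O(\epsilon)$. For independent symmetric noise the leading term is exactly half as large.

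We also show, under subexponential hardness of LPN, that error $\poly(s)\,\epsilon$ in time $\poly(n,2^s)$ requires $2^{\Omega(s/\log s)}$ samples. Finally, for coefficients in general position, error $O(\epsilon)$ costs $n^{\Theta(s)}$ samples, against $n^{\Theta(\sqrt s)}$ in the two cases above.
\end{abstract}

\section{Introduction}
Learning a sparse polynomial over the Boolean cube from random examples is easy statistically. Compressed sensing recovers an $s$-sparse polynomial from $O(ns^2)$ samples, and noise of size $\epsilon$ in the labels causes an error of only $O(\epsilon)$ \cite{NS12}; see also \cite{SK12}. The running time, however, is exponential in $n$. Kocaoglu et al.\ \cite{KSDK14} reduced it to $\poly(n,2^s)$ in three cases: (a) the coefficients are in general position, (b) the parities are linearly independent, or (c) the coefficients are positive. In each case the maximum of $f$ determines the signs of all its parities, so the samples that attain the maximum give linear equations over $\F$.

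Their guarantee for noisy labels needs a further hypothesis, which we call \emph{separation}. In case (a), all nontrivial signed sums of coefficients must exceed $4\epsilon$ in absolute value. In cases (b) and (c), every coefficient must exceed $4\epsilon$. Separation ensures that the noise never disguises another value as the maximum. Compressed sensing needs no such hypothesis, so one may ask whether it is an artifact of the analysis. \emph{What can be learned in time polynomial in $n$ when the noise is larger than the coefficients?}

We give matching upper and lower bounds. The lower bounds assume hardness of learning parity with noise (LPN). Here is the main result in informal terms.

\begin{theorem}\label{thm:intro1}
Fix $s$ and a real number $\kappa\ge1$. Consider $s$-sparse polynomials that satisfy (b) or (c), with label noise bounded by $\epsilon$. With $O(n^\kappa)$ samples, a polynomial-time algorithm achieves $L_2$ error
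\[
\frac{\epsilon\sqrt s}{\lfloor\kappa\rfloor}+13\epsilon .
\]
If low-noise LPN is hard, no such algorithm achieves $(1-\delta)\epsilon\sqrt s/\lfloor\kappa\rfloor$, for any $\delta>0$. For independent symmetric noise, both statements hold with $2\lfloor\kappa\rfloor$ in place of $\lfloor\kappa\rfloor$.
\end{theorem}

Thus $n^{1.99}$ samples are essentially no more useful than $O(n)$, while $O(n^2)$ samples halve the leading term. The same bounds show what separation buys. If the smallest coefficient is $\gamma$ and $s$ is a large enough constant, the number of samples needed for error $O(\epsilon)$ in polynomial time is
\[
n^{\lfloor\epsilon/\gamma\rfloor+1\pm o(1)} .
\]
In particular, linearly many samples suffice exactly when $\gamma>\epsilon$.

Our algorithm, like that of \cite{KSDK14}, pays a factor $2^s$. Without separation, this is also close to necessary.

\begin{theorem}\label{thm:intro2}
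If LPN at noise rate $1/10$ is hard, every $\poly(n)$-time learner for these polynomials has worst-case error $2^{\Omega(s/\log n)}\epsilon$ when $\log^2n\le s\le n/2$. If it is subexponentially hard and $s$ is at most a small power of $n$, then error $\poly(s)\,\epsilon$ in time $\poly(n,2^s)$ requires $2^{\Omega(s/\log s)}$ samples.
\end{theorem}

The paper \cite{KSDK14} ends by asking for the sample complexity of compressed sensing in time polynomial in $n$. Under LPN, our theorems rule this out for any algorithm that also keeps the noise stability of compressed sensing, even when (b) and (c) both hold. They do not address the noiseless or separated versions of that question.

Case (a) behaves differently from the other two. Error $O(\epsilon)$ costs $n^{\Theta(\sqrt s)}$ samples in cases (b) and (c), but $n^{\Theta(s)}$ in case (a), the same as for arbitrary sparse polynomials (Theorem \ref{thm:general}).

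\subsection{Approach and Related Work}
Without separation, a sample with a nearly maximal label may give a few parities the wrong sign. Such samples need not satisfy any linear equation, but they do satisfy equations of low degree. We compute all the equations of degree at most $k$ that they satisfy, and we make no attempt to solve them. Their common zero set is a dense set in which membership can be tested, so a \emph{query} algorithm \cite{GL89,KM93} can list the parities that are biased on it. As in \cite{KSDK14}, we finish with sparse regression on a short list, for which we use iterative hard thresholding \cite{BD09}.

The use of low-degree equations against bounded noise is due to Arora and Ge \cite{AG11}. In their setting a known polynomial constrains the noise, and linearization recovers the secret. Here the noise can erase some parities altogether, so there is no unique secret, and we have to bound the weight of the parities that are lost. The zero set we use is the finite-degree closure studied by Nie and Wang \cite{NW15}. Low-degree polynomials are also used to learn mixtures of two subspaces in \cite{CDV21}. Recent work on noisy sparse Walsh polynomials \cite{DMVV26} determines statistical rates under subgaussian noise. We know of no earlier algorithm, polynomial in $n$, that removes the separation hypothesis of \cite{KSDK14}.

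On the hardness side, the closest works concern LPN with dependent noise in batches of samples that share one secret. Bartusek, Lepoint, Ma and Zhandry \cite{BLMZ19} prove hardness for a particular structured noise when the number of samples is limited. Golowich, Moitra and Rohatgi \cite{GMR24} prove it for nearly unbiased Santha--Vazirani noise, and Li, Mao and Zhou \cite{LMZ25} treat broader classes. Learning with errors is likewise hard with small errors and few samples \cite{MP13}. We borrow two ideas from this line: structure in the noise can be invisible in a small sample, and bitwise unpredictability is a useful condition for a reduction. Our problem has $s$ secrets and one real label per point, and we remove the secrets one at a time by a hybrid argument. Each step uses a decomposition familiar from differential privacy \cite{KOV15}.

The main new ingredients in the lower bounds are two noise constructions. The first uses the whole interval $[-\epsilon,\epsilon]$ and matches the algorithm's constant. The second lets terms with small coefficients act as noise for terms with larger ones.

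\section{Definitions}
We identify the cube with $\F^n$. For $p\in\F^n$, the parity function $\chi_p$ is $\chi_p(x)=(-1)^{\langle p,x\rangle}$. For $h:\F^n\to\mathbb R$, write $\hat h(p)=\mathbb E[h\chi_p]$ and $\|h\|_2^2=\mathbb E[h^2]=\sum_p\hat h(p)^2$, with $x$ uniform. An \emph{$s$-sparse} polynomial is a sum
\[
f=\sum_i c_i\chi_{p_i}
\]
of at most $s$ terms, with distinct $p_i$ and nonzero $c_i$. The \emph{density} of $Z\subseteq\F^n$ is $|Z|/2^n$.

\begin{definition}
The polynomial $f$ is \emph{aligned} if there is a point $x^*$ with $c_i\chi_{p_i}(x^*)>0$ for all $i$.
\end{definition}

Positive coefficients give $x^*=0$, and linearly independent parities can take any signs. So cases (b) and (c) are both aligned.

\begin{definition}[\cite{KSDK14}]
The coefficients are in \emph{general position} if $\sum_ib_ic_i\ne0$ for every nonzero vector $b$ with entries in $\{-1,0,1\}$.
\end{definition}

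\begin{definition}
The \emph{degree-$k$ closure} $\cl_k(X)$ of $X\subseteq\F^n$ is the set of common zeros of all polynomials over $\F$ of degree at most $k$ that vanish on $X$.
\end{definition}

Let $v_k(x)$ be the vector of values at $x$ of the $N=\sum_{i\le k}\binom ni$ multilinear monomials of degree at most $k$. Then $x\in\cl_k(X)$ exactly when $v_k(x)$ lies in the span of $v_k(X)$. Gaussian elimination therefore decides membership.

\section{Problem Setting}
The learner knows $s$ and $\epsilon>0$. It receives $m$ samples $(x_j,y_j)$, where the $x_j$ are independent and uniform, and
\[
y_j=f(x_j)+e_j,\qquad |e_j|\le\epsilon .
\]
We consider two noise models, and attach a parameter $\Delta$ to each.
\begin{itemize}
\item \textit{Adversarial noise.} The $e_j$ are chosen arbitrarily after all the $x_j$ are drawn. Put $\Delta=\epsilon$.
\item \textit{Symmetric noise.} The $e_j$ are independent of each other and of the points. They have a common unknown law, symmetric about $0$, which may depend on $n$. Put $\Delta=\epsilon/2$.
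\end{itemize}
The first model covers the approximately sparse functions of \cite{KSDK14}, since a Fourier tail of $\ell_1$ norm $\nu$ can be counted as $\nu$ more noise.

A learner \emph{has error $E$} on a class if, for every $f$ in the class and every noise allowed by the model, it outputs with probability at least $2/3$ a circuit for a function $h$ with $\|f-h\|_2\le E$. We do not require $h$ to be sparse. All numbers are rational, and polynomial factors in their bit length are omitted from running times. Parameters that vary with $n$ are efficiently computable.

\textbf{Hardness assumptions:} In LPN at rate $\eta$, an algorithm receives independent pairs $(x,b)$ with $x$ uniform in $\F^n$. Either $b=\langle p,x\rangle+\xi$, where $p$ is a fixed uniformly random secret and $\xi\sim\mathrm{Bernoulli}(\eta)$, or $b$ is an independent uniform bit. The algorithm's \emph{advantage} is the difference between its acceptance probabilities in the two cases. The problem is \emph{hard for time $T$} if every algorithm running in time $T$ has advantage below $1/T$ for all large $n$. It is \emph{hard} if this holds for every polynomial $T$.

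We say that \emph{low-noise LPN is hard} if LPN at rate $1/\lceil n^\alpha\rceil$ is hard for every $\alpha\in(0,1)$. No polynomial-time algorithm is known even at rate $\log^2n/n$; see \cite{BLSV18,GMR24}. At constant rate, the best known running time is $2^{O(n/\log n)}$ \cite{BKW03}.

We use one algorithm as a black box.

\begin{theorem}[\cite{GL89,KM93}]\label{thm:GL}
Given $\tau>0$ and query access to $\phi:\F^n\to\{0,1\}$, one can compute in time $\poly(n,1/\tau)$ a list that, with probability at least $1-2^{-n}$, contains every $p$ with $|\hat\phi(p)|\ge\tau$.
\end{theorem}

\section{Algorithm and Guarantees: Unseparated Case}
Fix an integer $1\le k\le n$. Call the index $i$ \emph{heavy} if $|c_i|>\Delta/k$, and \emph{light} otherwise. Algorithm \ref{alg:main} takes samples in decreasing order of their labels until their closure becomes dense. It then lists the parities that are biased on the closure and fits their coefficients. Below, $C_0$ is a large absolute constant. The map $H_s$ keeps $s$ entries of largest absolute value and sets the others to zero.

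\begin{algorithm}[ht]
\KwIn{$s$, $k$, $\epsilon$, and $m=C_02^sn^k$ samples $(x_j,y_j)$.}
Sort the samples so that $y_1\ge\dots\ge y_m$. Let $Z_j=\cl_k(\{x_1,\dots,x_j\})$.\\
Generate $100n2^s$ uniform unlabeled points. Let $Z$ be the first $Z_j$ that contains at least $50n$ of them, and fail if there is none.\\
Apply Theorem \ref{thm:GL} to the indicator $1_Z$ with $\tau=2^{-s-3}$, obtaining a list $\mathcal S$.\\
Let $\Phi$ be the matrix with entries $\chi_p(x_j)/\sqrt m$, for $j\le m$ and $p\in\mathcal S$.\\
Starting from $\beta=0$, repeat $\lceil\log_2(1+\max_j|y_j|/\epsilon)\rceil$ times:
$\beta\leftarrow H_s\big(\beta+\Phi^{\top}(y/\sqrt m-\Phi\beta)\big)$.\\
\KwOut{$g=\sum_{p\in\mathcal S}\beta_p\chi_p$.}
\caption{LearnByClosure}\label{alg:main}
\end{algorithm}

The list may miss some heavy parities. The key lemma bounds their total weight independently of $s$.

\begin{lemma}\label{lem:list}
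Let $f$ be aligned and $s$-sparse. In either noise model, with probability $1-O(2^{-n})$, some sample point maximizes $f$ and
\[
\sum_{i\ \mathrm{heavy},\ p_i\notin\mathcal S}|c_i|\le4\Delta .
\]
\end{lemma}
\begin{proof}See Section \ref{app:upper}.\end{proof}

\begin{theorem}\label{thm:upper}
Let $f$ be aligned and $s$-sparse. In either noise model, Algorithm \ref{alg:main} runs in time $\poly(2^s,n^k)$. With probability $1-O(2^{-n})$ it outputs an $s$-sparse $g$ such that
\[
\|f-g\|_2\ \le\ \Big(\sum_{i\ \mathrm{light}}c_i^2\Big)^{1/2}+13\epsilon\ \le\ \frac{\Delta\sqrt s}{k}+13\epsilon .
\]
\end{theorem}
\begin{proof}See Section \ref{app:upper}.\end{proof}

\textit{Separated coefficients:} With $k=1$, the algorithm has error $O(\epsilon)$ from $O(2^sn)$ samples whenever all $|c_i|>\Delta$. This recovers the noisy guarantee of \cite{KSDK14} in cases (b) and (c).

\textit{Arbitrary coefficients:} With $k=\lceil\sqrt s\,\rceil$, the error is at most $14\epsilon$ for every aligned $f$.

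\section{Lower Bounds: The Price of Dropping Separation}
\subsection{The Exponent of $n$}
The hard functions are sums of independent parities with equal positive coefficients, so they satisfy both (b) and (c). If the common coefficient is $\gamma$, the output $h=0$ has error $\gamma\sqrt s$. With too few samples, an efficient learner cannot noticeably improve on that output.

\begin{theorem}\label{thm:lower}
Assume that low-noise LPN is hard. Fix integers $s\ge1$ and $t\ge0$, and constants $\delta\in(0,1)$ and $\gamma>0$ with $t\gamma\le\Delta$. In either noise model, no polynomial-time learner with $O(n^{t+1-\delta})$ samples has error $(1-\delta)\gamma\sqrt s$ on the functions $\gamma(\chi_{p_1}+\dots+\chi_{p_s})$ with linearly independent $p_i$.
\end{theorem}
\begin{proof}See Section \ref{app:lower}.\end{proof}

Theorem \ref{thm:intro1} follows from Theorems \ref{thm:upper} and \ref{thm:lower} with $k=t=\lfloor\kappa\rfloor$ and $\gamma=\Delta/k$, after decreasing $\delta$ so that $\kappa\le t+1-\delta$. Taking $t=\lfloor\Delta/\gamma\rfloor$ and $k=t+1$ instead makes every coefficient of size at least $\gamma$ heavy, and gives the following.

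\begin{corollary}
Fix $\gamma>0$ and $s>(13\epsilon/\gamma)^2$, and let $k=\lfloor\Delta/\gamma\rfloor+1$. On aligned $s$-sparse polynomials with all $|c_i|\ge\gamma$, error $13\epsilon$ is achievable in polynomial time with $O(n^k)$ samples. If low-noise LPN is hard, it is not achievable in polynomial time with $O(n^{k-\delta})$ samples, for any $\delta>0$.
\end{corollary}

\subsection{The Dependence on $s$}
Now let $s$ grow with $n$. We arrange the parities in blocks whose coefficients increase geometrically. The true noise hides the first block. To an efficient observer, that block then looks like noise of a larger amplitude, which hides the second block, and so on.

\begin{theorem}\label{thm:cascade}
Let $n$ be large and $s\le n/2$. Let $R\ge2$ and $L$ be integers with
\[
\max\{12R,\ 18\ln(40sm)\}\le L\le s,
\]
and put $B=\lfloor s/L\rfloor$. Consider $s$-sparse polynomials with positive coefficients and linearly independent parities, under symmetric noise. Suppose a learner with $m$ samples and running time $T$ has error $\epsilon R^B/(2\sqrt L)$ on this class. Then LPN at any rate $\eta\le1/(1+3^R)$ can be solved with advantage $1/(4s)$ in time $\poly(T,n)$.
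\end{theorem}

The next corollary contains Theorem \ref{thm:intro2}. Its last part gives a range in which the factor $2^s$ is optimal up to the constant in the exponent.

\begin{corollary}\label{cor:cascade}
Consider learners for the class and noise model of Theorem \ref{thm:cascade}, and fix $C>0$.
\begin{enumerate}[(i)]
\item If LPN at rate $1/10$ is hard and $\log^2n\le s\le n/2$, every $\poly(n)$-time learner has worst-case error $2^{\Omega(s/\log n)}\epsilon$.
\item Suppose LPN at rate $1/10$ is hard for time $2^{n^{\sigma}}$, for some $\sigma\in(0,1)$. If $s\to\infty$ and $s\le n^{\sigma/2}$, then error $s^C\epsilon$ in time $\poly(n,2^s)$ requires $2^{\Omega(s/\log s)}$ samples.
\item Suppose LPN at rate $1/\lceil\sqrt n\,\rceil$ is hard for every quasipolynomial time bound. If $s=\lceil\log^an\rceil$ for a constant $a>1$, then error $s^C\epsilon$ in time $\poly(n,2^s)$ requires $2^{\Omega(s)}$ samples.
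\end{enumerate}
\end{corollary}
\begin{proof}Both the theorem and the corollary are proved in Section \ref{app:cascade}.\end{proof}

\subsection{Coefficients in General Position}
Theorem \ref{thm:upper} uses the fact that, in an aligned polynomial, each parity with the wrong sign lowers the value. Uniqueness of the sign pattern at the maximum, which general position guarantees, is not enough.

\begin{theorem}\label{thm:general}
Consider adversarial noise.
\begin{enumerate}[(i)]
\item For every $s$-sparse $f$ with $s\le n$, one can use $64\cdot2^sn^s$ samples and $\poly(2^s,n^s)$ time to compute a circuit $h$ that satisfies $\max_x|f(x)-h(x)|\le\epsilon$ with probability at least $1-2^{-n}$.
\item Assume that low-noise LPN is hard. Fix integers $s\ge4$ and $k\ge1$, and $\delta\in(0,1)$. No polynomial-time learner with $O(n^{k+1-\delta})$ samples has error $\frac{\epsilon}{16k}\lfloor\frac{s-1}3\rfloor$ on $s$-sparse polynomials with coefficients in general position.
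\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{app:general}.\end{proof}

Hence, for any constant $C\ge14$, the sample exponent needed for error $C\epsilon$ in polynomial time is $\Theta(s)$ in case (a) and $\Theta(\sqrt s)$ in cases (b) and (c).

\section{Conclusions}
Separation is unnecessary for learning sparse polynomials statistically, but under LPN it governs the cost of learning them efficiently. For positive coefficients or independent parities, each multiple of the smallest coefficient that fits under the noise bound costs another factor of $n$ in samples. We determined the resulting trade-off between samples and error, up to an additive $O(\epsilon)$, in two noise models.

Three questions remain open. The first is whether the $\log s$ in Corollary \ref{cor:cascade}(ii) can be removed. The second is the full trade-off for polynomials that are not aligned. The third is whether exponential dependence on $s$ is needed when separation does hold.

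\section{Appendices}
\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We first bound the number of random points needed for their closure to fill an affine subspace.

\begin{lemma}\label{lem:cover}
Let $K\subseteq\F^n$ be an affine subspace and let $1\le k\le n$. Consider $m\ge64n^k/q$ independent trials. Each produces a point with probability at least $q$, and given that it does, the point is uniform in $K$. With probability at least $1-e^{-3n}$, the degree-$k$ closure of the points produced contains $K$.
\end{lemma}
\begin{proof}
Let $X$ be the set of points produced so far, and suppose $K\not\subseteq\cl_k(X)$. Some polynomial of degree at most $k$ vanishes on $X$ but not on $K$. By the minimum distance of Reed--Muller codes, it is nonzero on at least a $2^{-k}$ fraction of $K$. So the next trial increases the rank of $v_k(X)$ with probability at least $q2^{-k}$.

The rank never exceeds $N$, so the failure probability is at most $\Pr[\mathrm{Bin}(m,q2^{-k})\le N]$. We have $2^kN\le(2e/k)^kn^k\le e^2n^k$, so this binomial has mean at least $8N$. The Chernoff bound gives a probability of at most $e^{-3N}\le e^{-3n}$.
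\end{proof}

\subsubsection*{Proof of Lemma \ref{lem:list}}
Let $\ell_i(x)=\langle p_i,x+x^*\rangle\in\{0,1\}$ and $M=\sum_i|c_i|$. Alignment gives
\begin{equation}\label{eq:deficit}
f(x)=M-2\sum_i|c_i|\,\ell_i(x).
\end{equation}
The maximizers of $f$ form the affine subspace $K=\{x:\ell_i(x)=0\text{ for all }i\}$, which has density at least $2^{-s}$. Put $\theta=M-\epsilon$ for adversarial noise and $\theta=M$ for symmetric noise. Let $j^*$ be the number of labels that are at least $\theta$.

\textit{Step 1: $Z_{j^*}$ contains $K$.} With adversarial noise, every sample in $K$ has label at least $\theta$. With symmetric noise, this holds for every sample in $K$ with $e_j\ge0$, an event that is independent of $x_j$ and has probability at least $1/2$. Apply Lemma \ref{lem:cover} to these samples, in their original order, with $q=2^{-s-1}$. Except with probability $e^{-3n}$, some sample lies in $K$ and $K\subseteq Z_{j^*}$.

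\textit{Step 2: $Z_{j^*}$ is contained in}
\[
V=\Big\{x:\ \sum_{i\ \mathrm{heavy}}|c_i|\,\ell_i(x)\le\Delta\Big\}.
\]
If $y_j\ge\theta$, then $f(x_j)\ge\theta-\epsilon=M-2\Delta$, so $x_j\in V$ by \eqref{eq:deficit}. It remains to show that $\cl_k(V)=V$.

Let $x\notin V$, and consider the heavy indices with $\ell_i(x)=1$. If there are at most $k$, let $J$ consist of all of them. Otherwise let $J$ consist of any $k$ of them. In both cases $\sum_{i\in J}|c_i|>\Delta$. So $\prod_{i\in J}\ell_i$ has degree at most $k$, vanishes on $V$, and equals $1$ at $x$.

\textit{Step 3: $Z$ is a dense subset of $V$.} The test points are independent of the nested sets $Z_j$. The expected number of them in $Z_{j^*}$ is at least $100n$. The expected number in the largest $Z_j$ of density below $2^{-s-2}$, if there is one, is less than $25n$. Apply the Chernoff bound to these two sets. Except with probability $O(2^{-n})$, the set $Z$ exists, has density at least $2^{-s-2}$, and satisfies $Z\subseteq Z_{j^*}\subseteq V$.

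\textit{Step 4: the missed parities have small weight.} Let $\pi_i$ be the fraction of $Z$ on which $\ell_i=1$. Averaging the inequality that defines $V$ over $Z$ gives
\[
\sum_{i\ \mathrm{heavy}}|c_i|\,\pi_i\le\Delta .
\]
If $\pi_i\le1/4$, then $|\widehat{1_Z}(p_i)|=(1-2\pi_i)|Z|/2^n\ge2^{-s-3}$. By Theorem \ref{thm:GL}, all such $p_i$ belong to $\mathcal S$, except with probability $2^{-n}$. The heavy indices with $\pi_i>1/4$ have total weight at most $4\Delta$. \qed

\subsubsection*{Proof of Theorem \ref{thm:upper}}
A membership test in any $Z_j$ takes time $\poly(m,n^k)$, and $|\mathcal S|\le\poly(n,2^s)$. This gives the running time.

Put $\mu=1/(12s^2)$. By Hoeffding's inequality and a union bound,
\begin{equation}\label{eq:coherence}
\Big|\frac1m\sum_j\chi_p(x_j)\Big|\le\mu\qquad\text{for all }p\ne0,
\end{equation}
except with probability $2^{n+1}e^{-m\mu^2/2}$. This is $O(2^{-n})$ for large $C_0$, because $s^4=O(2^s)$. Assume \eqref{eq:coherence} and the conclusion of Lemma \ref{lem:list}. Since \eqref{eq:coherence} covers all parities, it does not matter that $\mathcal S$ depends on the samples.

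Split the coefficient vector of $f$ as $b+w$, where $b$ is supported in $\mathcal S$ and $w$ outside it. Lemma \ref{lem:list} gives
\begin{equation}\label{eq:missed}
\|w\|_2\le\Big(\sum_{i\ \mathrm{light}}c_i^2\Big)^{1/2}+4\epsilon,
\qquad
\|w\|_1\le s\epsilon+4\epsilon\le5s\epsilon .
\end{equation}
Write $y/\sqrt m=\Phi b+\zeta$, where $\zeta_j=\big(e_j+\sum_pw_p\chi_p(x_j)\big)/\sqrt m$. For $U\subseteq\mathcal S$ with $|U|\le3s$, let $\Phi_U$ be the corresponding submatrix of columns. By \eqref{eq:coherence},
\[
\|\Phi_U^\top\Phi_U-I\|\le3s\mu\le\tfrac14,
\qquad
\|\Phi_U^\top\zeta\|_2\le\sqrt{5/4}\,\epsilon+\sqrt{3s}\,\mu\|w\|_1\le2\epsilon .
\]

Consider one iteration, with $u=\beta+\Phi^\top(y/\sqrt m-\Phi\beta)$ and $\beta'=H_s(u)$. Let $U$ be the union of the supports of $b$, $\beta$ and $\beta'$. The vector $\beta'$ is a best $s$-sparse approximation to the restriction $u_U$, and $b$ is $s$-sparse. Hence
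\[
\|\beta'-b\|_2\le2\|u_U-b\|_2
=2\big\|(I-\Phi_U^\top\Phi_U)(\beta-b)+\Phi_U^\top\zeta\big\|_2
\le\tfrac12\|\beta-b\|_2+4\epsilon .
\]
Some sample maximizes $f$, so the initial error is $\|b\|_2\le\sum_i|c_i|\le\max_j|y_j|+\epsilon$. After the prescribed number of iterations, $\|\beta-b\|_2\le\epsilon+8\epsilon$. Finally, $\|f-g\|_2\le\|\beta-b\|_2+\|w\|_2$, and \eqref{eq:missed} completes the proof. \qed

\subsection{A Reduction from LPN}\label{app:reduction}
All the lower bounds use the same reduction. Throughout, $0<\eta\le1/4$.

\begin{definition}
A pair $(P_0,P_1)$ of finitely supported distributions is \emph{$(\eta,\rho)$-masked} if there are distributions $D_0,D_1$ such that, for $b=0,1$, the mixture $(1-\eta)D_b+\eta D_{1-b}$ is within total variation distance $\rho$ of $P_b$.
\end{definition}

In other words, one can sample approximately from $P_b$ given only a copy of $b$ that has been flipped with probability $\eta$. The property is preserved when the same randomized map is applied to both distributions. In particular, we may rescale both, or add the same independent random variable to both.

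\begin{lemma}\label{lem:mask}
Let $I$ be a set with $P_0(I)=P_1(I)\ge1-\rho>0$. If $(1-\eta)P_b(y)\ge\eta P_{1-b}(y)$ for all $y\in I$ and $b\in\{0,1\}$, then $(P_0,P_1)$ is $(\eta,\rho)$-masked.
\end{lemma}
\begin{proof}
Let $P_b'$ be $P_b$ conditioned on $I$, which is within distance $\rho$ of $P_b$. Put
\[
D_b=\frac{(1-\eta)P_b'-\eta P_{1-b}'}{1-2\eta}.
\]
This is nonnegative and has total mass $1$, and $(1-\eta)D_b+\eta D_{1-b}=P_b'$.
\end{proof}

A \emph{channel} $W$ assigns a distribution $W_z$ of labels to each $z\in\F^r$. For a bit string $u$ of length at most $r$, let $W_u$ be the average of $W_z$ over all $z$ with prefix $u$. We call $W$ \emph{$(\eta,\rho)$-masking} if, for every $u$ of length less than $r$, the pair $(W_{u0},W_{u1})$ is $(\eta,\rho)$-masked by distributions $D_{u,0},D_{u,1}$ that can be sampled in time $\poly(n)$ given $u$. In our applications, these distributions are built from explicit rational tables of polynomial size and independent signs. They can be sampled with exponentially small error, which we ignore.

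In the \emph{experiment for $W$}, we draw $p_1,\dots,p_r\in\F^n$ independently and uniformly, and put $z(x)=(\langle p_i,x\rangle)_{i\le r}$. Each uniform point $x$ is then labeled by an independent draw from $W_{z(x)}$. The $p_i$ are linearly independent except with probability $2^{r-n}$.

\begin{lemma}\label{lem:reduction}
Let $r\le n$, let $W$ be $(\eta,\rho)$-masking, and suppose $m\rho\le1/(20r)$. Suppose an algorithm with running time $T$ reads $m$ samples from the experiment for $W$ and outputs a circuit $h:\F^n\to[-1,1]$. If $\max_i|\hat h(p_i)|\ge\tau$ with probability at least $1/2$, then LPN at rate $\eta$ can be solved with advantage $1/(4r)$ in time $\poly(T,n,1/\tau)$.
\end{lemma}
\begin{proof}
By stopping the algorithm after $T$ steps and clipping its output, we may assume that it returns a circuit with values in $[-1,1]$ on every input.

For $0\le j\le r$, hybrid $j$ labels $x$ by a draw from $W_{z_1(x)\cdots z_j(x)}$. Let $q_j$ be the probability, in hybrid $j$, that $|\hat h(p_i)|\ge j\tau/r$ for some $1\le i\le j$. Then $q_0=0$ and $q_r\ge1/2$.

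The distinguisher chooses $j$ uniformly from $\{1,\dots,r\}$ and draws $p_1,\dots,p_{j-1}$ itself. For each of $m$ challenge pairs $(x,b)$, it computes $u=z_1(x)\cdots z_{j-1}(x)$ and labels $x$ by a draw from $D_{u,b}$. It runs the algorithm on these samples to obtain $h$. Using fresh challenge pairs, it then estimates the $j$ quantities
\[
\hat h(p_1),\ \dots,\ \hat h(p_{j-1}),\qquad\frac{\mathbb E[h(x)(-1)^b]}{1-2\eta}.
\]
With $\poly(r/\tau)$ pairs, all the estimates are within $\tau/(4r)$ except with probability $1/(20r)$. It accepts if some estimate has absolute value at least $(j-\frac12)\tau/r$.

Suppose the challenge is LPN, and call its secret $p_j$. For every value of $p_1,\dots,p_j$, the samples are within distance $m\rho$ of hybrid $j$. The last quantity equals $\hat h(p_j)$. So the acceptance probability is at least $q_j-1/(10r)$.

Suppose instead that the bits $b$ are uniform. The label of $x$ has law $(D_{u,0}+D_{u,1})/2$, which is within distance $\rho$ of $(W_{u0}+W_{u1})/2=W_u$. So the samples are within distance $m\rho$ of hybrid $j-1$. The last quantity is $0$. If the estimates are accurate, acceptance therefore requires $|\hat h(p_i)|\ge(j-1)\tau/r$ for some $i<j$. So the acceptance probability is at most $q_{j-1}+1/(10r)$.

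Averaging over $j$, the advantage is at least $(q_r-q_0)/r-1/(5r)\ge3/(10r)$.
\end{proof}

The next lemma puts the output of a learner in the required form.

\begin{lemma}\label{lem:correlate}
Let $f=\sum_{i=1}^rc_i\chi_{p_i}$ with distinct $p_i$, and let $M=\|c\|_1$. Suppose $\|f-h\|_2\le(1-\delta)\|f\|_2$. Let $h'$ be obtained by clipping $h$ to $[-M,M]$ and dividing by $M$. Then $\max_i|\widehat{h'}(p_i)|\ge\delta/r$.
\end{lemma}
\begin{proof}
Clipping does not increase the distance to $f$. By Parseval's identity, the vector $(M\widehat{h'}(p_i))_{i\le r}$ is within distance $(1-\delta)\|c\|_2$ of $c$. Its norm is thus at least $\delta\|c\|_2\ge\delta M/\sqrt r$, so some entry has absolute value at least $\delta M/r$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Suppose such a learner exists, and let $m$ be its number of samples. Choose $\alpha\in(0,1)$ with $\alpha(t+1)>t+1-\delta$, and put $\eta=1/\lceil n^\alpha\rceil$. Then $m\eta^{t+1}=o(1)$. For $z\in\F^s$ of Hamming weight $|z|$, let
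\[
F(z)=\gamma\sum_i(-1)^{z_i}=\gamma(s-2|z|).
\]
For each noise model we construct a channel with two properties:
\begin{enumerate}[(1)]
\item It is $(\eta,O(\eta^{t+1}))$-masking.
\item For every $z$, its label is within distance $O(\eta^{t+1})$ of $F(z)$ plus a noise allowed by the model.
\end{enumerate}
These suffice. By (2), in the experiment for the channel, the learner approximates $f(x)=F(z(x))$ to within $(1-\delta)\|f\|_2$ with probability $2/3-o(1)$. By (1) and Lemmas \ref{lem:correlate} and \ref{lem:reduction}, LPN at rate $\eta$ can then be solved with constant advantage in polynomial time, a contradiction.

\textit{Case 1: symmetric noise.} Put $\lambda=\eta/(1-\eta)$. Let $J$ take values in $\{-t-1,\dots,t+1\}$, with $\Pr[J=i]$ proportional to $\lambda^{|i|}$. The channel outputs $F(z)+2\gamma J$.

Conditioning on $|J|\le t$ changes the law of $J$ by at most $2\lambda^{t+1}$, and gives symmetric noise bounded by $2\gamma t\le\epsilon$. This proves (2).

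The laws of $J$ and $J+1$ give the same mass, at least $1-\lambda^{t+1}$, to $I=\{-t,\dots,t+1\}$. At each point of $I$ their ratio is $\lambda$ or $1/\lambda$. By Lemma \ref{lem:mask}, they form an $(\eta,\lambda^{t+1})$-masked pair. Changing one bit of $z$ changes $F$ by $2\gamma$. So each pair $(W_{u0},W_{u1})$ is obtained from $(J+1,J)$ by multiplying by $2\gamma$ and adding an independent random variable. This proves (1).

\textit{Case 2: adversarial noise.} If $t\ge s$, the channel that always outputs $0$ has both properties. So assume $t<s$. The possible labels are
\[
y_a=\gamma(s-2a-t),\qquad a=0,1,\dots,s-t .
\]
Call $a$ \emph{valid} for $z$ if $a\le|z|\le a+t$. In that case $|y_a-F(z)|\le\gamma t\le\epsilon$.

Put $\Lambda=(s+1)2^s$ and $\lambda=2\Lambda\eta$, so that $\lambda\le1/2$ for large $n$. For each $a$, define a distribution $Q_a$ on $\F^s$ by generating the bits in order. The symbol $1$ has quota $a$, and the symbol $0$ has quota $s-t-a$. A quota is \emph{met} once the symbol has appeared at least that many times. When exactly one quota is met, the symbol with that quota is drawn with probability $\lambda$, and we call this outcome a \emph{rare step}. At all other times the bit is fair. We need two facts.

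First, if $a$ is not valid for $z$, then $Q_a(z)\le\lambda^{t+1}$. Indeed, in that case one symbol never meets its quota. The quotas sum to $s-t$, so the other symbol exceeds its own quota by at least $t+1$. Each of these excess occurrences is a rare step.

Second, every $z$ has some $a$ with $Q_a(z)\ge2^{-s}$. Take $a$ to be the weight of the first $s-t$ bits of $z$. No quota is exceeded during those steps, and afterwards both quotas are met. So there is no rare step, and each step has probability at least $1/2$.

Let $\omega(z)=\sum_aQ_a(z)$. By the second fact, $2^{-s}\le\omega(z)\le s+1$. Define the channel by
\[
W_z(y_a)=Q_a(z)/\omega(z).
\]
By the first fact, the label is invalid with probability at most $\Lambda\lambda^{t+1}=O(\eta^{t+1})$. Replacing invalid labels by $F(z)$ gives noise bounded by $\epsilon$. This proves (2).

For (1), let $u$ have length $j-1$, and write $Q_a(ub)$ for the probability of the prefix $ub$ under $Q_a$. The bounds on $\omega$ give
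\[
\frac{Q_a(ub)}{s+1}\ \le\ 2^{s-j}\,W_{ub}(y_a)\ \le\ 2^s\,Q_a(ub).
\]
Also $\lambda Q_a(u)\le Q_a(ub)\le Q_a(u)$ for both values of $b$. Therefore
\[
\frac{W_{ub}(y_a)}{W_{u(1-b)}(y_a)}\ \ge\ \frac\lambda\Lambda\ =\ 2\eta\ \ge\ \frac\eta{1-\eta}.
\]
By Lemma \ref{lem:mask}, the channel is $(\eta,0)$-masking. \qed

\subsection{Proof of Theorem \ref{thm:cascade}}\label{app:cascade}
Let $X\sim\mathrm{Bin}(L,1/2)$. We claim that the laws of $X$ and $X+R$ form an $(\eta,\rho)$-masked pair, with $\rho=2e^{-L/18}$.

Let $I$ be the set of integers in $[L/4+R,\,3L/4]$. The symmetry $X\leftrightarrow L-X$ shows that both laws give $I$ the same mass. Since $R\le L/12$, Hoeffding's inequality shows that this mass is at least $\Pr[|X-L/2|\le L/6]\ge1-\rho$. For $L/4\le i\le3L/4-1$,
\[
\frac{\Pr[X=i+1]}{\Pr[X=i]}=\frac{L-i}{i+1}\in\Big[\frac13,\,3\Big].
\]
So on $I$ the two laws agree to within a factor $3^R\le(1-\eta)/\eta$. Lemma \ref{lem:mask} proves the claim.

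Now take $r=BL$ bits $z_{d,i}$, where $1\le d\le B$ and $1\le i\le L$. Order them by blocks, with block $d=B$ first and block $d=1$ last. Put
\[
F(z)=\frac\epsilon L\sum_{d=1}^BR^d\sum_{i=1}^L(-1)^{z_{d,i}} .
\]
The channel adds to $F(z)$ the noise $\frac\epsilon L\sum_{i=1}^L(-1)^{z_{0,i}}$, where the $z_{0,i}$ are fresh uniform bits that we regard as block $0$. This noise is symmetric and bounded by $\epsilon$.

Fix a prefix $u$, and suppose that the next bit $b$ belongs to block $d$. Under $W_{ub}$, all the bits of block $d-1$ are uniform. If $X$ is their weight, then they and $b$ together contribute
\[
\frac\epsilon LR^{d-1}\big(L+R-2(X+Rb)\big)
\]
to the label. The rest of the label is independent of $X$, and its law does not depend on $b$. By the claim, the channel is $(\eta,\rho)$-masking. The hypothesis on $L$ gives $m\rho\le1/(20s)\le1/(20r)$.

Except with probability $2^{-n/2}$, the hidden vectors are linearly independent. In that case $f(x)=F(z(x))$ belongs to the class, and $\|f\|_2\ge\epsilon R^B/\sqrt L$. So the learner comes within $\|f\|_2/2$ of $f$ with probability at least $1/2$. Lemma \ref{lem:correlate} with $\delta=1/2$, followed by Lemma \ref{lem:reduction}, completes the proof. \qed

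\subsubsection*{Proof of Corollary \ref{cor:cascade}}
(i) Take $R=2$ and $L=\lceil18\ln(40sm)\rceil=O(\log n)$. Then $2^B/(2\sqrt L)=2^{\Omega(s/\log n)}$.

(ii) Take $R=2$ and $L=\lfloor s/\lceil(C+2)\log_2s\rceil\rfloor$. For large $s$ we have $L\ge24$ and $2^B/(2\sqrt L)\ge s^C$. If $m\le e^{L/18}/(40s)$, Theorem \ref{thm:cascade} solves LPN with advantage $1/(4s)$ in time $\poly(n,2^s)<2^{n^\sigma}$. Hence $m>e^{L/18}/(40s)=2^{\Omega(s/\log s)}$.

(iii) Take $R=\lfloor\frac13\log_3n\rfloor$ and $L=\lfloor s/\lceil a(C+2)\rceil\rfloor$. For large $n$ we have $L\ge12R$ and $1/(1+3^R)\ge n^{-1/2}$. Also $R^B=\Omega(s^{C+2})$, so $R^B/(2\sqrt L)\ge s^C$. The time bound $\poly(n,2^s)$ is quasipolynomial. As in (ii), $m>e^{L/18}/(40s)=2^{\Omega(s)}$. \qed

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}
(i) Sort the samples by decreasing label and put $Z_j=\cl_s(\{x_1,\dots,x_j\})$. Define $h(x)=y_j$, where $j$ is the least index with $x\in Z_j$. Put $h(x)=0$ if there is no such index.

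The fibers of the map $x\mapsto(\langle p_i,x\rangle)_i$ are affine subspaces of density at least $2^{-s}$, and $f$ is constant on each. By Lemma \ref{lem:cover}, except with probability $2^se^{-3n}\le2^{-n}$, every fiber lies in the degree-$s$ closure of its own samples. Assume this, and fix $x$.

Let $j'$ be the last index of a sample in the fiber of $x$. Then $x\in Z_{j'}$, so $h(x)\ge y_{j'}\ge f(x)-\epsilon$.

For the other direction, let $j$ be the index that defines $h(x)$. The set $\{x':f(x')\ge y_j-\epsilon\}$ contains $x_1,\dots,x_j$. Membership in it depends on at most $s$ linear forms, so it is the zero set of a polynomial of degree at most $s$. It therefore contains $Z_j$, and hence $x$. Thus $h(x)\le f(x)+\epsilon$.

(ii) Suppose such a learner exists. Choose $\eta$ as in Section \ref{app:lower}, with $t=k$, so that $m\eta^{k+1}=o(1)$. Put $L=\lfloor(s-1)/3\rfloor$ and $\gamma=\epsilon/(4k)$. On the bits $z_0,z_1,\dots,z_{2L}$, taken in this order, define
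\[
G(z_1,\dots,z_{2L})=\sum_{i=1}^L(-1)^{z_{2i-1}z_{2i}},\qquad F=\gamma(-1)^{z_0}G .
\]
Since $(-1)^{vw}=\frac12\big(1+(-1)^v+(-1)^w-(-1)^{v+w}\big)$, the function $F$ has $3L+1\le s$ terms. The coefficient of $(-1)^{z_0}$ is $\gamma L/2$. General position excludes only finitely many hyperplanes. We can therefore change the coefficients by at most $\gamma/8$ in total to obtain a function $F'$ whose coefficients are in general position.

The channel flips each of $z_1,\dots,z_{2L}$ independently with probability $\eta$, and outputs $F$ at the resulting point. If at most $k$ bits are flipped, the label differs from $F'(z)$ by at most $2\gamma k+\gamma/8\le\epsilon$. More than $k$ bits are flipped with probability at most $(2L\eta)^{k+1}$.

This channel is $(\eta,0)$-masking for large $n$. For the bits $z_1,\dots,z_{2L}$, this is immediate, because the channel uses only their flipped copies. For $z_0$, the two laws to compare are those of $\gamma G$ and $-\gamma G$ at a uniform point. There $G$ is a sum of $L$ independent signs, each positive with probability $3/4$. So the two laws agree to within the constant factor $3^L$, and Lemma \ref{lem:mask} applies.

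In the experiment for this channel, the learner returns, with probability $2/3-o(1)$, a function $h$ within $\epsilon L/(16k)=\gamma L/4$ of $f(x)=F'(z(x))$. Since $|f|\le2\gamma L$, we may clip $h$ to $[-2\gamma L,2\gamma L]$ without increasing the error. Then
\[
\hat h(p_0)\ \ge\ \frac{\gamma L}2-\frac\gamma8-\frac{\gamma L}4\ \ge\ \frac{\gamma L}8 .
\]
Lemma \ref{lem:reduction}, applied to $h/(2\gamma L)$ with $r=2L+1$ and $\tau=1/16$, contradicts the hardness of low-noise LPN. \qed

\end{document}
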